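\documentclass[english]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Critical temperatures and ergodicity breaking in the infinite swapping path integral molecular dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the preconditioned infinite swapping dynamics for two-level quantum systems remains ergodic when the diabatic coupling may change sign. We show that it conserves an integer, a winding index of the electronic propagator along the ring polymer, both for finitely many beads and in the continuum limit. For a general real two-level potential we compute the exact temperature below which each value of the index occurs. Above the first of these critical temperatures the dynamics is ergodic. Below it, ergodicity fails for all large bead numbers. For a linear conical intersection with $N$ beads there are exactly $2\lceil N/2\rceil-1$ ergodic components at every temperature. A regularized weight restores ergodicity, and the second moment of its reweighting factor is within a factor $3/2$ of the best possible. For potentials with a bounded gap, we obtain convergence rates independent of the number of beads.
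\end{abstract}

\section{Introduction}

Path integral molecular dynamics (PIMD) computes quantum thermal averages by sampling classical ring polymers. When several electronic states are involved, each bead also carries a surface index \cite{LZ1}. Summing over these indices gives the infinite swapping limit \cite{LZ2}, in which the beads move in one averaged potential. Lu, Lu and Zhou \cite{LLZ} used the continuum limit of the ring polymer to design a preconditioned Langevin dynamics, and applied it to this averaged potential under the name pmmIS. For a single energy surface, convergence of preconditioned samplers at rates independent of the number of beads is now known well beyond the harmonic case \cite{BE,YZ}.

The averaged potential is, up to a factor, minus the logarithm of an electronic trace,
\[
\tr\bigl[e^{-\beta V(q_N)/N}\cdots e^{-\beta V(q_1)/N}\bigr],
\]
where $V$ is the matrix potential, $\beta$ the inverse temperature and $q_1,\dots,q_N$ the beads. The construction in \cite{LZ1,LLZ} is made for a coupling $V_{01}$ of one sign, and the trace is then positive. In general it is not. Liu and Liu \cite{LL} pointed out that its absolute value gives a singular potential which causes severe numerical difficulties, and they sample a different weight for this reason. Zhai, Shang and Liu \cite{ZSL} showed that the trace carries the geometric phase of a conical intersection. In lattice fermion simulations, the sign of the weight has likewise been related to a geometric phase \cite{IST}, and its zeros are known to obstruct hybrid Monte Carlo \cite{Wy}. To our knowledge, none of these works determines when the electronic trace first changes sign, or what its zeros do to the sampling dynamics.

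In this work we ask at which temperature pmmIS stops being ergodic, and into which pieces it breaks. For a real two-level potential, put
\[
h=V_{00}-V_{11}+2iV_{01},\qquad s(\varphi)=\sup_{x\in\R^d}\re\bigl(h(x)e^{-i\varphi}\bigr).
\]
Thus $|h|$ is the gap between the adiabatic surfaces, and $s$ is the support function of the range of $h$. We find that the dynamics conserves not only the sign of the trace but an integer $k$, whose parity is the sign. If $s>0$ everywhere, the values $\pm k$, $k\ge1$, occur exactly when $\beta$ exceeds
\begin{equation}\label{eq:crit}
\beta_k^*=\inf_{\ve>0}\Bigl\{k\int_0^{2\pi}\sqrt{\ve^2+s(\varphi)^{-2}}\ud\varphi-\pi\ve\Bigr\},
\end{equation}
where $\infty^{-2}=0$. If $s(\varphi)\le0$ for some $\varphi$, they never occur, and we set $\beta_k^*=\infty$. The transition at $\beta_1^*$ does not require the surfaces to intersect. For $h(x)=ge^{ix}$ in one dimension the gap is the constant $g$, and ergodicity is lost at $\beta g=\sqrt3\,\pi$.

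The index is a version of the classical rotation number of periodic linear Hamiltonian systems \cite{GL}. It differs from the winding number of the polymer around an intersection used in \cite{ZSL}. We derive \eqref{eq:crit} from a control problem on $SL_2(\R)$. Two ideas come from that literature: the adjoint trajectory of a trace extremal is periodic \cite{AM}, and for a convex control set it follows the polar curve \cite{ALS}. For a disc the extremals are the sub-Riemannian geodesics studied in \cite{BR}. The problem here is to minimize the time needed to reach a given index, with a free endpoint, and we solve it directly.

The paper proceeds as follows. Section~\ref{sec:cont} introduces the dynamics and the index, and identifies the ergodic components. Section~\ref{sec:crit} proves \eqref{eq:crit} and gives a sharp bound for any number of levels. Section~\ref{sec:con} treats conical intersections. Section~\ref{sec:rate} gives the regularized weight and the convergence rates. The construction of the dynamics is in the appendix.

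\section{Continuum limit of the infinite swapping dynamics}\label{sec:cont}

\subsection{Path integral for two-level systems}

Consider $\widehat H=\frac12\widehat p^{\,2}+V(\widehat q)$ with $V:\R^d\to\R^{2\times2}$ symmetric. Fix $\alpha>0$ and write
\[
V(x)=\Bigl(\frac\alpha2|x|^2+U(x)\Bigr)I+\frac12\sigma(h(x)),\qquad
\sigma(u)=\begin{pmatrix}\re u&\im u\\ \im u&-\re u\end{pmatrix}.
\]
We assume throughout that $U$ and $h$ are $C^2$, that $U$ is bounded below, and that $\nabla^2U$, $\nabla h$ and $\nabla^2h$ are bounded.

Let $\cH_\infty=L^2([0,\beta];\R^d)$, with norm $\|\cdot\|$. We identify a ring polymer with $N$ beads with a step function on $N$ equal intervals, and denote the space of these by $\cH_N$. The covariance operators are $C_\infty=(-\partial_\tau^2+\alpha)^{-1}$, with periodic boundary conditions, and its second order finite difference version $C_N$. For $1\le N\le\infty$, let $\nu_N$ be the centered Gaussian measure on $\cH_N$ with covariance $C_N$, and let
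\[
\bar\nu_N(\mathrm dq)=e^{-\int_0^\beta U(q(\tau))\ud\tau}\,\nu_N(\mathrm dq).
\]

For $u\in L^1([0,T];\C)$, define the electronic propagator $M$ and the weight $w$ by
\begin{equation}\label{eq:M}
M'(\tau)=-\tfrac12\sigma(u(\tau))M(\tau),\qquad M(0)=I,\qquad w=\tr M(T).
\end{equation}
For $q\in\cH_\infty$ we take $T=\beta$ and $u=h\circ q$, and write $w(q)$. The ring polymer approximation to the thermal average of a bounded scalar observable $A$ is
\begin{equation}\label{eq:avg}
\langle A\rangle_N=\frac{\int A[q]\,w(q)\ud\bar\nu_N}{\int w(q)\ud\bar\nu_N},\qquad A[q]=\frac1\beta\int_0^\beta A(q(\tau))\ud\tau .
\end{equation}
The denominator is positive; see \eqref{eq:PB}. Duhamel's formula gives, for the first two variations in $u$,
\begin{equation}\label{eq:duh}
|w|\le2e^{\|u\|_1/2},\qquad|\delta w|\le e^{\|u\|_1/2}\|\delta u\|_1,\qquad|\delta^2w|\le\tfrac12e^{\|u\|_1/2}\|\delta u\|_1^2 .
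\end{equation}
Hence $w$ is $C^1$ on $\cH_\infty$, its gradient is Lipschitz on bounded sets, and $|w|+\|\nabla w\|\le Ce^{C\|q\|}$.

\subsection{The winding index}

Identify $\R^2$ with $\C$. Then $\sigma(u)x=u\bar x$ and $M(\tau)x=a(\tau)x+b(\tau)\bar x$, where
\[
a'=-\tfrac12u\bar b,\qquad b'=-\tfrac12u\bar a,\qquad |a|^2-|b|^2=1 .
\]
Since $a$ never vanishes, it has a continuous argument starting from $0$. Denote its final value by $\Theta$. Then $\Theta$ depends continuously on $u$, it vanishes for constant $u$, and
\[
w=2|a(T)|\cos\Theta .
\]
The set $\{w\ne0\}$ is therefore the disjoint union of the open \emph{sectors}
\[
\Omega_k=\{q\in\cH_\infty:|\Theta(q)-k\pi|<\pi/2\},\qquad k\in\mathbb Z,
\]
and $\sgn w=(-1)^k$ on $\Omega_k$. We call $k$ the \emph{winding index}.

We record three properties. First, cyclic shifts of $q$ form a continuous family and preserve $w$, so they preserve the index. Second, reversing $\tau$ transposes $M(T)$ and conjugates $a(T)$, so by continuity it sends $\Theta$ to $-\Theta$. Third,
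\begin{equation}\label{eq:half}
\text{if $u$ stays in a closed half-plane with $0$ on its boundary, then $w\ge2$ and $|\Theta|<\pi/2$.}
\end{equation}
Indeed, conjugation by a rotation rotates $u$ and preserves $a$, so we may assume $\im u\le0$. Then $M(\tau)$ has nonnegative entries and determinant $1$, and so $\tr M(\tau)\ge2$ for all $\tau$.

\subsection{Preconditioned Langevin sampling}

Let $\Phi(q)=\int_0^\beta U(q)\ud\tau-\log|w(q)|$, and define the probability measures $\mu_N\propto|w|\,\bar\nu_N$ and $\Pi_N=\mu_N\otimes\nu_N$. The preconditioned infinite swapping dynamics is
\begin{equation}\tag{pmmIS}\label{eq:dyn}
\mathrm dq=v\ud t,\qquad
\mathrm dv=-q\ud t-C_N\nabla\Phi(q)\ud t-\gamma v\ud t+\sqrt{2\gamma C_N}\ud W .
\end{equation}
Here $\gamma>0$, the gradient is taken in $\cH_N$, and $W$ is a cylindrical Wiener process on $\cH_N$. We write $X_t=(q_t,v_t)$ and denote the semigroup by $\cP_t$. The average \eqref{eq:avg} is estimated by
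\begin{equation}\label{eq:est}
\int_0^{t}A[q_{t'}]\sgn w(q_{t'})\ud t'\Big/\int_0^{t}\sgn w(q_{t'})\ud t' .
\end{equation}
In \cite{LLZ}, each factor $e^{-\beta V/N}$ is replaced by a symmetric splitting and $V_{01}$ by $-|V_{01}|$. The second replacement is harmless for a coupling of one sign, but otherwise it changes the Hamiltonian. We keep the exact exponential and the sign, as in \cite[Eq.~(26)]{LL}.

\begin{theorem}\label{thm:erg}
Let $1\le N\le\infty$. Statements (i) and (ii) hold for $\Pi_N$-almost every initial state, and for every initial state with $w\ne0$ if $N<\infty$.
\begin{enumerate}
\item[(i)] The system \eqref{eq:dyn} has a unique global solution, which almost surely never reaches $\{w=0\}$. The measure $\Pi_N$ is invariant.
\item[(ii)] Let $\mathcal O$ be the connected component of $\{q\in\cH_N:w(q)\ne0\}$ containing the initial position. The time average of a bounded measurable function converges almost surely to its mean under $\Pi_N(\,\cdot\mid\mathcal O\times\cH_N)$.
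\end{enumerate}
Moreover, $\mu_N(\Omega_k)\to\mu_\infty(\Omega_k)$ as $N\to\infty$, for every $k$.
\end{theorem}

\begin{proof}
Statement (i) and the last claim are proved in Appendix~\ref{app}. By (i), each set $\mathcal O\times\cH_N$ is invariant. By Birkhoff's theorem, it remains to show that a bounded function $f$ with $\cP_tf=f$ for all $t$ is almost everywhere constant on each such set. For such $f$, the stationary process satisfies
\[
\mathbb E\,|f(X_t)-f(X_0)|^2=2\|f\|_{L^2(\Pi_N)}^2-2\langle f,\cP_tf\rangle_{L^2(\Pi_N)}=0 .
\]

Take $q_*\in\mathcal O$, write $B_r$ for the ball of radius $r$ about $q_*$, and choose $r$ so small that $|w|$ is bounded away from zero on $B_{5r}$. Let $Y$ be the stationary solution of the linear system with $\Phi=0$, whose marginal law is $\nu_N\otimes\nu_N$. On $B_{5r}$ the force $C_N\nabla\Phi$ equals $C_N^{1/2}$ applied to a bounded vector. By Girsanov's theorem, the laws of $X$ and $Y$ on $[0,t]$ are equivalent on the event that the position stays in $B_{5r}$. Thus $f(Y_t)=f(Y_0)$ almost surely on that event.

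Let $\Gamma$ be the group of pairs $\xi=(\xi_q,\xi_v)$ of finite rational combinations of the vectors in an eigenbasis of $C_N$. Given $\xi\in\Gamma$ with $\|\xi_q\|<2r$, choose a smooth curve $y$, in the span of finitely many eigenvectors, with
\[
(y,y')(0)=0,\qquad(y,y')(t)=\xi,\qquad\sup\|y\|<2r .
\]
The process $Y+(y,y')$ is obtained from $Y$ by a Cameron--Martin shift of $W$, so its law is equivalent to that of $Y$. Hence $f(Y_t+\xi)=f(Y_0)=f(Y_t)$ almost surely on the event that the position $Y^q$ stays in $B_{3r}$. It follows that
\[
(\nu_N\otimes\nu_N)\{z\in B_r\times\cH_N:f(z+\xi)\ne f(z)\}\le\mathbb P\Bigl(\sup_{t'\le t}\|Y^q_{t'}-Y^q_t\|\ge2r\Bigr).
\]
The right side tends to $0$ as $t\to0$, so the left side vanishes.

Every $z$ has a $\Gamma$-translate in $B_r\times\cH_N$, and the position components of two such translates differ by less than $2r$. So the restriction of $f$ to $B_r\times\cH_N$ extends to an almost everywhere defined $\Gamma$-invariant function. By the zero--one law for Gaussian measures \cite[Section~2.5]{Bo}, this function is constant almost everywhere. Thus $f$ is locally constant, and (ii) follows for almost every initial state because $\mathcal O$ is connected.

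For finite $N$, Girsanov's theorem shows that the law of $X_1$ has a density, whatever the initial state. The Markov property then gives (ii) for every initial state.
\end{proof}

In particular, the winding index is conserved, and the sign cancels from the estimator \eqref{eq:est}. The part of the measure that is lost is comparable to the sign problem itself. If $\bar s=\int\sgn w\ud\mu_N$ is the average sign, the odd sectors have mass $(1-\bar s)/2$. Since $\mu_N(\Omega_k)=\mu_N(\Omega_{-k})$, every trajectory misses at least this much of $\mu_N$.

\section{Critical temperatures}\label{sec:crit}

\subsection{Extremal couplings}

Rapid oscillation of the loop lets $h\circ q$ imitate any function with values in the convex hull of the range of $h$. We therefore first study the following problem. Let $K\subset\C$ be compact and convex with $0$ in its interior, let $s$ be its support function, and put $\rho=1/s$. Let $\cU_T$ be the set of measurable controls $u:[0,T]\to K$.

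The real matrices with trace $0$ and determinant $1$ are $\pm J_\zeta$, $\zeta\in\C$, where
\[
J_\zeta x=i\omega x+\zeta\bar x,\qquad\omega=\sqrt{1+|\zeta|^2}.
\]
Direct computation gives $\tr(\sigma(u)J_\zeta)=2\re(u\bar\zeta)$. It also shows that $J_{\zeta(\tau)}=M(\tau)J_{\zeta(0)}M(\tau)^{-1}$ is equivalent to
\begin{equation}\label{eq:zeta}
\zeta'=i\omega u .
\end{equation}

\begin{lemma}\label{lem:closed}
Let $\zeta$ be a nonvanishing solution of \eqref{eq:zeta} with $\zeta(T)=\zeta(0)$, and let $\varphi$ be a continuous argument of $\zeta$. Set
\[
\psi=\frac12\int_0^T\Bigl(1-\frac1\omega\Bigr)\varphi'\ud\tau .
\]
Then $w=2\cos\psi$ and $|\Theta-\psi|<\pi/2$. If $w=0$, then $\Theta=\psi$ and $b(T)\ne0$.
\end{lemma}

\begin{proof}
Let $Sx=cx+z\bar x$, with $c=\sqrt{(\omega+1)/2}$ and $z=i\zeta/(2c)$. Then $|z|^2=(\omega-1)/2$, $\det S=1$ and $SJ_0S^{-1}=J_\zeta$. The matrix $S(\tau)^{-1}M(\tau)S(0)$ commutes with $J_0$ and has determinant $1$. So it is multiplication by $e^{i\psi(\tau)}$, for a continuous function $\psi(\tau)$ with $\psi(0)=0$. Differentiating,
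\[
-\tfrac12\sigma(u)=S'S^{-1}+\psi'J_\zeta .
\]
The coefficients of $x$ on the two sides give $0=-i|z|^2\varphi'+i\omega\psi'$. Hence $\psi(T)=\psi$.

Since $S(T)=S(0)$, the matrix $M(T)$ is conjugate to the rotation by $\psi$, and $w=2\cos\psi$. Moreover,
\[
a(\tau)=e^{i\psi(\tau)}\bigl[c(\tau)c(0)-z(\tau)\overline{z(0)}\,e^{-2i\psi(\tau)}\bigr].
\]
The bracket equals $1$ at $\tau=0$ and always has positive real part, so $|\Theta-\psi|<\pi/2$. If $\cos\psi=0$, the bracket is real at $\tau=T$, and $M(T)=\pm J_{\zeta(0)}$.
\end{proof}

\begin{lemma}\label{lem:ext}
Suppose that $u\in\cU_T$ has $|w|<2$ and is an $L^1$-local minimizer on $\cU_T$ of $\varsigma w$, where $\varsigma$ is the sign of $\im a(T)$ at $u$. Then there is a curve $\zeta$ as in Lemma~\ref{lem:closed} such that, for some $\ve>0$ and some integer $m\ge1$,
\begin{equation}\label{eq:Tpsi}
2\psi=m\int_0^{2\pi}\Bigl(1-\frac{\ve}{\sqrt{\ve^2+\rho^2}}\Bigr)\ud\varphi,\qquad
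T=2\ve\psi+m\int_0^{2\pi}\bigl(\sqrt{\ve^2+\rho^2}-\ve\bigr)\ud\varphi .
\end{equation}
Conversely, for all $\ve>0$ and $m\ge1$ there are $T$, $u\in\cU_T$ and such a curve satisfying \eqref{eq:Tpsi}.
\end{lemma}

\begin{proof}
Since $|w|<2$, we can write $M(T)=\frac w2I+\eta J_{\zeta(0)}$ with $\sgn\eta=\varsigma$. Let $\zeta$ solve \eqref{eq:zeta} from this initial value. Then $\zeta(T)=\zeta(0)$, because $M(T)$ commutes with $J_{\zeta(0)}$. The first variation of the weight is
\[
\delta w=-\frac12\int_0^T\tr\bigl(\sigma(\delta u)M(\tau)M(T)M(\tau)^{-1}\bigr)\ud\tau=-\eta\int_0^T\re(\delta u\,\bar\zeta)\ud\tau .
\]
As $\cU_T$ is convex, minimality implies that for almost every $\tau$,
\[
\re\bigl(u(\tau)\overline{\zeta(\tau)}\bigr)=E(\tau):=\max_{u'\in K}\re\bigl(u'\overline{\zeta(\tau)}\bigr).
\]
The function $E$ is Lipschitz. For almost every $\tau_0$, the difference $E(\tau)-\re(u(\tau_0)\overline{\zeta(\tau)})$ is nonnegative and vanishes at $\tau_0$. Hence $E'=\re(u\overline{\zeta'})=0$ almost everywhere, by \eqref{eq:zeta}, and $E$ is constant.

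If $E=0$, then $\zeta=0$, so $u=0$ and $w=2$, which is excluded. Thus $E=1/\ve$ for some $\ve>0$, and
\begin{equation}\label{eq:polar}
\zeta=\frac{\rho(\varphi)}{\ve}e^{i\varphi},\qquad
\omega=\frac{\sqrt{\ve^2+\rho^2}}{\ve},\qquad
\varphi'=\frac{\omega E}{|\zeta|^2}=\frac{\sqrt{\ve^2+\rho^2}}{\rho^2}>0 .
\end{equation}
The curve is closed, so $\varphi$ increases by $2\pi m$ for some $m\ge1$. This gives the formula for $\psi$. It also gives $T=m\int_0^{2\pi}\rho^2(\ve^2+\rho^2)^{-1/2}\ud\varphi$, which is the second formula in \eqref{eq:Tpsi}.

Conversely, define $\varphi$ and $\zeta$ by \eqref{eq:polar}, for $m$ turns. Then \eqref{eq:zeta} holds almost everywhere with $u=(s(\varphi)+is'(\varphi))e^{i\varphi}$. Wherever $s$ is differentiable, this is the point of $K$ at which $\re(u'e^{-i\varphi})$ is maximal. So $u\in\cU_T$.
\end{proof}

\subsection{The exact thresholds}

\begin{theorem}\label{thm:crit}
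Let $k\ge1$, and let $\beta_k^*$ be as in \eqref{eq:crit}.
\begin{enumerate}
\item[(i)] If $\beta\le\beta_k^*$, the sectors $\Omega_{\pm k}$ are empty. If $\beta>\beta_k^*$, they meet $\cH_N$ for $N=\infty$ and for all large $N$.
\item[(ii)] If $\beta<\beta_1^*$, then $w\ge2\cos\bigl(\pi\beta/(2\beta_1^*)\bigr)>0$ on $\cH_\infty$.
\end{enumerate}
Consequently, \eqref{eq:dyn} is ergodic for every $N\le\infty$ when $\beta<\beta_1^*$. When $\beta>\beta_k^*$, it has at least $2k+1$ ergodic components for $N=\infty$ and for all large $N$.
\end{theorem}

\begin{proof}
If $s(\varphi)\le0$ for some $\varphi$, everything follows from \eqref{eq:half}. We assume $s>0$, and first work with a compact set $K$ as above. Put $\vartheta_k=(k-\frac12)\pi$ and
\[
F_k(\ve)=2\ve\vartheta_k+k\int_0^{2\pi}\bigl(\sqrt{\ve^2+\rho^2}-\ve\bigr)\ud\varphi,
\]
so that the value of \eqref{eq:crit} for $K$ is $\beta_k^*(K)=\inf F_k$.

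The set $\cU_T$ is weak-$*$ compact, and $M(\cdot)$ depends weak-$*$ continuously on $u\in\cU_T$ in the uniform norm. So $\Theta^*(T)=\max_{\cU_T}\Theta$ exists. It is nondecreasing, since $0\in K$. It is Lipschitz, since
\begin{equation}\label{eq:speed}
(\arg a)'=-\tfrac12\im(u\bar b/a),\qquad |b|<|a| .
\end{equation}

Suppose $\Theta^*(T)=\vartheta_k$. At a maximizer we have $w=0$ and $\varsigma=(-1)^{k-1}$. Nearby controls have $\vartheta_k-\pi<\Theta\le\vartheta_k$, hence $\varsigma w\ge0$. Lemmas~\ref{lem:closed} and~\ref{lem:ext} therefore give \eqref{eq:Tpsi} with $\psi=\vartheta_k$. The first formula there shows $\psi<m\pi$, so $m\ge k$. The second then gives $T\ge F_k(\ve)\ge\beta_k^*(K)$. By continuity of $\Theta^*$,
\[
\Theta^*(T)<\vartheta_k\quad\text{for }T<\beta_k^*(K),\qquad\Theta^*(\beta_k^*(K))\le\vartheta_k .
\]

In the other direction, choose $\ve$ with $k\int_0^{2\pi}\ve(\ve^2+\rho^2)^{-1/2}\ud\varphi=\pi$. This is the minimizer of the convex function $F_k$. With $m=k$, \eqref{eq:Tpsi} becomes $\psi=\vartheta_k$ and $T=\beta_k^*(K)$. The corresponding control has $\Theta=\vartheta_k$ and $b(T)\ne0$. By \eqref{eq:speed}, continuing it for a short time with a suitable constant value in $K$ increases $\Theta$. Thus
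\begin{equation}\label{eq:iff}
\Theta^*(T)>\vartheta_k\quad\Longleftrightarrow\quad T>\beta_k^*(K).
\end{equation}

Next let $T<\beta_1^*(K)$. By time reversal, all controls have $|\Theta|<\pi/2$ and $w>0$. Take a minimizer of $w$, and suppose its value is less than $2$. Reversing time if necessary, we have $\varsigma=1$, so the two lemmas apply. They give $0<\psi<\pi$ and $2\cos\psi=w>0$, hence $\psi<\pi/2$. By \eqref{eq:Tpsi}, $T\ge\frac{2\psi}{\pi}F_1(\ve)\ge\frac{2\psi}\pi\beta_1^*(K)$. In all cases,
\begin{equation}\label{eq:low}
w\ge2\cos\bigl(\pi T/(2\beta_1^*(K))\bigr)\quad\text{on }\cU_T .
\end{equation}

We now return to loops. Let $K_R$ be the convex hull of $\{h(x):|x|\le R\}$. Its support function is continuous and increases to $s$. By compactness of the circle, it is positive everywhere for large $R$. Dominated convergence gives $\beta_k^*(K_R)\downarrow\beta_k^*$.

Step functions are dense in $\cH_\infty$, and each produces a control in some $K_R$. Since the sectors are open and $w$ is continuous, \eqref{eq:iff} and \eqref{eq:low} give the first half of (i), and (ii).

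If $\beta>\beta_k^*$, choose $R$ with $\beta>\beta_k^*(K_R)$. The functions $h\circ q$, with $q$ a step function bounded by $R$, are weak-$*$ dense among the controls with values in $K_R$. So $\Theta(q)>\vartheta_k$ for some $q$. As $\Theta$ is continuous and vanishes at $q=0$, the sectors $\Omega_0,\dots,\Omega_k$ are nonempty, and so are their time reversals. Being open, they meet $\cH_N$ for all large $N$. The statements on ergodicity follow from Theorem~\ref{thm:erg}.
\end{proof}

The critical temperatures do not depend on the scalar part of the potential. By the last claim of Theorem~\ref{thm:erg}, the mass of each nonempty sector has a positive limit, so adding beads does not remove the obstruction.

It is also easy to count the sectors. Let $T_*=\int_0^{2\pi}s^{-1}\ud\varphi$. Letting $\ve\to0$ in \eqref{eq:crit} gives an upper bound. The inequality $\int_0^{2\pi}\sqrt{\ve^2+s^{-2}}\ud\varphi\ge\sqrt{4\pi^2\ve^2+T_*^2}$ gives a lower bound. The result is
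\[
\sqrt{k^2-\tfrac14}\;T_*\le\beta_k^*\le k\,T_* .
\]
If $0<T_*<\infty$, the number of nonempty sectors thus differs from $2\beta/T_*$ by at most $2$. The lower bound is attained when $s$ is constant. For $h(x)=ge^{ix}$ it gives $\beta_k^*=\pi\sqrt{4k^2-1}/g$.

\subsection{Systems with more levels}

The constant $\sqrt3\,\pi$ in the last example is the worst case for any number of levels.

\begin{theorem}\label{thm:n}
Let $V(\tau)$, $0\le\tau\le\beta$, be a bounded measurable family of Hermitian $n\times n$ matrices, each with spectrum in an interval of length $g$. Let $M'=-VM$ and $M(0)=I$. If $\beta g<\sqrt3\,\pi$, every eigenvalue of $M(\beta)$ has positive real part, and so $\re\tr M(\beta)>0$. The constant cannot be increased, even for real $2\times2$ matrices.
\end{theorem}

\begin{proof}
Let $x_0$ be an eigenvector whose eigenvalue has argument $\vartheta\in[0,2\pi)$, and put $x=Mx_0/|Mx_0|$. Then $x'=-(V-\langle x,Vx\rangle)x$. Hence $\langle x,x'\rangle=0$, $|x'|\le g/2$ and $x(\beta)=e^{i\vartheta}x(0)$. Expand $x=\sum_jc_je^{i\xi_j\tau/\beta}$, with $\xi_j=\vartheta+2\pi j$. Then
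\[
\sum|c_j|^2=1,\qquad\sum\xi_j|c_j|^2=0,\qquad\sum\xi_j^2|c_j|^2\le(\beta g/2)^2 .
\]
Summing $(\xi_j-\vartheta)(\xi_j-\vartheta+2\pi)\ge0$ against $|c_j|^2$ gives $\vartheta(2\pi-\vartheta)\le(\beta g/2)^2<3\pi^2/4$. Thus $\vartheta\notin[\pi/2,3\pi/2]$. Sharpness follows from Theorem~\ref{thm:crit} with $h(x)=ge^{ix}$.
\end{proof}

The bound on $\vartheta(2\pi-\vartheta)$ is the known isoholonomic inequality for the geometric phase \cite{Mo,HS}, applied here to an evolution in imaginary time.

\section{Conical intersections}\label{sec:con}

In the linear vibronic coupling model of a conical intersection, $h:\R^d\to\C$ is affine and surjective. Then $s=\infty$, and $\beta_k^*=0$ for all $k$. In this case the index is the only obstruction to ergodicity.

\begin{theorem}\label{thm:count}
Let $h$ be affine and surjective. For every $\beta>0$ and $1\le N\le\infty$, the connected components of $\{q\in\cH_N:w\ne0\}$ are the sets $\Omega_k\cap\cH_N$ with $|k|<N/2$. Hence \eqref{eq:dyn} has exactly $2\lceil N/2\rceil-1$ ergodic components for finite $N$, and one for each integer in the continuum limit.
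\end{theorem}

\begin{proof}
Let $N<\infty$. The fibers of $h$ are affine spaces, so we may use $u_j=h(q_j)\in\C$ as variables. The $j$th factor of $M(\beta)$ is $x\mapsto c_j(x+\eta_j\bar x)$, where $c_j>0$ and
\[
\eta_j=-\tanh\bigl(\beta|u_j|/(2N)\bigr)\,u_j/|u_j|
\]
ranges over the open unit disc $\mathbb D$. Let $a_j,b_j$ be the coefficients after $j$ factors, and put $y_j=b_j/a_j$ and $\tilde\eta_j=\eta_j\bar a_{j-1}/a_{j-1}$. Then $y_0=0$, and
\[
y_j=\frac{y_{j-1}+\tilde\eta_j}{1+\tilde\eta_j\bar y_{j-1}},\qquad
\frac{a_j}{a_{j-1}}=c_j(1+\tilde\eta_j\bar y_{j-1})=c_j\frac{1-|y_{j-1}|^2}{1-\bar y_{j-1}y_j}.
\]
So $(u_j)\mapsto(y_j)$ is a homeomorphism from $\C^N$ to $\mathbb D^N$. The ratio $a(\tau)/a_{j-1}$ has positive real part throughout the $j$th step, and therefore
\[
\Theta=-\sum_{j=2}^N\Arg(1-\bar y_{j-1}y_j).
\]
For $N\le2$ this gives $|\Theta|<\pi/2$, and we are done. Let $N\ge3$.

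Write $y_j=r_je^{i(\phi_1+\dots+\phi_j)}$. The $j$th term of $\Theta$ is $\theta_j=-\Arg(1-r_{j-1}r_je^{i\phi_j})$. On the torus where all $r_j=r$, it is a function of $\phi_j$ alone, with range $[-\theta_*,\theta_*]$, where $\theta_*=\arcsin r^2$. Letting $r\to1$ shows that the range of $\Theta$ is the open interval $|\Theta|<(N-1)\pi/2$. So the sector $k$ occurs exactly when $|k|<N/2$.

Take two points in the same sector. As the sector is open, we may assume their moduli $r_j$ are nonzero. Choose $r<1$ larger than all of them. The level sets of $\Arg(1-y)$ in $\mathbb D$ are chords, and along a chord $|y|$ increases to $1$ in both directions from the midpoint. We can therefore raise all the moduli to $r$ while adjusting the $\phi_j$ continuously so that each $\theta_j$ stays fixed. Both points now lie on the same torus.

Each circle $\{\phi_j\}$, $j\ge2$, consists of two arcs with common endpoints, and $\theta_j$ maps each arc homeomorphically onto $[-\theta_*,\theta_*]$. Apart from the free angle $\phi_1$, the part of the sector on the torus is thus a union of $2^{N-1}$ copies of the convex set
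\[
Q=\Bigl\{\theta\in[-\theta_*,\theta_*]^{N-1}:\Bigl|\sum_j\theta_j-k\pi\Bigr|<\pi/2\Bigr\}.
\]
Two copies that differ only in the choice of the $j$th arc meet if $Q$ has a point with $|\theta_j|=\theta_*$. Since $N\ge3$, the values of $\sum\theta_j$ on the two faces $\theta_j=\pm\theta_*$ cover its whole range on the cube. So such a point exists for every $j$, and the sector is connected.

For $N=\infty$, a point of the open set $\Omega_k$ is joined to its projection on $\cH_N$ by a segment in $\Omega_k$, for all large $N$. Hence $\Omega_k$ is connected as well.
\end{proof}

The trapping affects ordinary thermal averages, even if the simulation starts from a collapsed polymer in $\Omega_0$. We show this for the Jahn--Teller model considered in \cite{ZSL}.

\begin{theorem}\label{thm:bias}
Let $d=2$, $U=0$, $h(x)=\kappa(x_1+ix_2)$, and fix $\beta>0$ and $3\le N<\infty$. For every $\kappa$ outside a discrete subset of $(0,\infty)$ there is a bounded observable $A$ such that, from every initial state with $w\neq0$, the estimator \eqref{eq:est} converges almost surely to a value different from $\langle A\rangle_N$.
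\end{theorem}

\begin{proof}
Let $Z_k=\int_{\Omega_k}|w|\ud\nu_N$ and $Z=\sum_k(-1)^kZ_k$. Let $Z_k(R)$ be the same integral restricted to $|q_1|>R$, and take $A(x)=1_{|x|>R}$. By Theorems~\ref{thm:erg} and~\ref{thm:count} and cyclic symmetry, the estimator converges in $\Omega_k$ to $Z_k(R)/Z_k$. The correct value is $\langle A\rangle_N=\sum_k(-1)^kZ_k(R)/Z$.

Under $\nu_N$, given $q_1=x$, we have $q_j=c_jx+\xi_j$, where $\xi$ is a centered Gaussian vector whose law does not depend on $x$. All $c_j$ are positive, because the Green's function of the difference operator is positive. If $\max|\xi_j|<|x|\min c_j$, the beads lie in a half-plane, so $k=0$ and $w\ge2$ by \eqref{eq:half}. The complementary event has probability at most $Ce^{-c|x|^2}$, while $|w|\le2e^{C(|x|+\max|\xi_j|)}$. Hence $Z_k(R)/Z_0(R)\to0$ as $R\to\infty$, for $k\ne0$. The ratio of the limit of the estimator to $\langle A\rangle_N$ therefore tends to $0$ for $k\ne0$, and to $Z/Z_0$ for $k=0$. As there are finitely many sectors, it suffices to show that $Z\ne Z_0$ outside a discrete set.

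Substitute $y=\kappa q$, and let $w$ and $\Theta$ now refer to $\kappa=1$. With $S(y)=\frac12\langle y,C_N^{-1}y\rangle$,
\[
Z-Z_0=c\,\kappa^{-2N}\int_{|\Theta(y)|>\pi/2}w(y)\,e^{-S(y)/\kappa^2}\ud y ,
\]
which is real analytic in $\kappa>0$. Let $S_2$ be the minimum of $S$ on $\{|\Theta|\ge3\pi/2\}$, or $\infty$ if this set is empty. The integrand is nonpositive where $S<S_2$. It is negative on a nonempty open part of that region: for $S_2<\infty$, shrink a minimizer towards the origin until $|\Theta|=\pi$, and otherwise use $\Omega_1\cap\cH_N\ne\emptyset$. This part dominates as $\kappa\to0$. So $Z-Z_0$ is not identically zero, and its zeros are discrete.
\end{proof}

\section{Regularized weight and uniform convergence}\label{sec:rate}

One can avoid the zeros by sampling $\varrho\,\bar\nu_N$ with a positive weight $\varrho$, and reweighting by $w/\varrho$. This is the approach of \cite{LL}, where $\varrho$ is built from the diagonal of $V$. The standard measure of its cost is the relative second moment of the reweighting factor,
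\[
\mathcal S(\varrho)=\frac{\int\varrho\ud\bar\nu_N\int w^2\varrho^{-1}\ud\bar\nu_N}{\bigl(\int w\ud\bar\nu_N\bigr)^2}
\ \ge\ \mathcal S_{\min}:=\Bigl(\frac{\int|w|\ud\bar\nu_N}{\int w\ud\bar\nu_N}\Bigr)^2 .
\]
The inequality is Cauchy--Schwarz, and equality requires $\varrho\propto|w|$. So the optimal weight is the one that breaks ergodicity. We propose instead
\[
\varrho_1=\sqrt{1+w^2},
\]
which needs no computation beyond that of $w$ and $\nabla w$.

\begin{theorem}\label{thm:rate}
Let $N<\infty$.
\begin{enumerate}
\item[(i)] For every $\beta>0$, we have $\mathcal S(\varrho_1)\le\frac32\mathcal S_{\min}$.
\item[(ii)] Suppose that $h$ is bounded and $U=U_c+U_b$, with $U_c$ convex and $U_b$ bounded. Consider either \eqref{eq:dyn} with $\beta<\beta_1^*$, or the same system with $|w|$ replaced by $\varrho_1$ and any $\beta>0$. Then there is $\lambda>0$, independent of $N$, such that
\[
\|\cP_tf\|_{L^2(\Pi)}\le C_0e^{-\lambda t}\|f\|_{L^2(\Pi)}\qquad\text{whenever }\textstyle\int f\ud\Pi=0 .
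\]
Here $\Pi$ is the corresponding invariant measure and $C_0$ is a universal constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first show that
\begin{equation}\label{eq:PB}
\int w\ud\bar\nu_N\ge2\int\mathrm d\bar\nu_N .
\end{equation}
Put $\bar V=\frac12\tr V$. On $L^2(\R^d;\C^2)$, define
\[
B=e^{\beta\Delta/(4N)}e^{-\beta\bar V/(2N)},\qquad X_\pm=Be^{\mp\beta\sigma(h)/(2N)}B^* .
\]
The operators $X_\pm$ are positive and trace class, and they are conjugate by the constant rotation $J_0$. Up to a common positive factor, the two sides of \eqref{eq:PB} are $\tr X_+^N$ and $\tr(BB^*)^N$. Now
\[
\tfrac12(X_++X_-)=B\cosh\bigl(\beta|h|/(2N)\bigr)B^*\ge BB^* .
\]
The triangle inequality and monotonicity of the Schatten $N$-norm give \eqref{eq:PB}. It extends to $N=\infty$ by the convergence shown in Appendix~\ref{app}.

Since $\varrho_1\le1+|w|$, it follows that $\int\varrho_1\ud\bar\nu_N\le\frac32\int|w|\ud\bar\nu_N$. Together with $w^2/\varrho_1\le|w|$, this proves (i).

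(ii) We use the following result of Cao, Lu and Wang \cite[Theorem~1]{CLW}. Let $\Psi\in C^2(\R^n)$ have bounded Hessian and grow quadratically. Suppose $\nabla^2\Psi\ge-R^2$, and that $e^{-\Psi}$ satisfies a Poincar\'e inequality with spectral gap $m_*$. Then the Langevin dynamics with unit mass, unit temperature and friction $\gamma$ satisfies the stated estimate with
\begin{equation}\label{eq:lam}
\lambda=\frac{c_0\,\gamma\,m_*}{(\sqrt{m_*}+R+\gamma)^2},
\end{equation}
where $c_0$ and $C_0$ are universal.

Write $\varrho=\sqrt{w^2+\delta^2}$, with $\delta=0$ in the first case and $\delta=1$ in the second. We have $\varrho\ge c_*$, where $c_*=2\cos(\pi\beta/(2\beta_1^*))$ in the first case, by Theorem~\ref{thm:crit}, and $c_*=1$ in the second. Let $g_0,g_1,g_2$ bound $h$ and its first two derivatives, and put $\Lambda=3e^{\beta g_0/2}/c_*\geq 3/2$. By \eqref{eq:duh}, $c_*\le\varrho\le\Lambda c_*$, and
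\[
|Dw[\xi]|\le e^{\beta g_0/2}g_1\sqrt\beta\,\|\xi\|,\qquad
|D^2w[\xi,\xi]|\le e^{\beta g_0/2}\bigl(g_2+\tfrac12\beta g_1^2\bigr)\|\xi\|^2 .
\]
The first two derivatives of $\log\varrho$ with respect to $w$ are bounded by $c_*^{-1}$ and $c_*^{-2}$. Hence
\[
|D^2\log\varrho\,[\xi,\xi]|\le\Lambda^2(g_2+\beta g_1^2)\|\xi\|^2 .
\]

In the variables $x=C_N^{-1/2}q$ and $C_N^{-1/2}v$, the system is the standard Langevin dynamics with potential
\[
\Psi(x)=\tfrac12\|x\|^2+\int_0^\beta U(q)\ud\tau-\log\varrho(q).
\]
Since $\|C_N\|=1/\alpha$, its Hessian is bounded, and it is at least $-R^2$ with
\[
R^2=\alpha^{-1}\bigl(\|\nabla^2U\|_\infty+\Lambda^2(g_2+\beta g_1^2)\bigr).
\]
Moreover, $\Psi$ is a $1$-strongly convex function plus a function of oscillation at most $\beta\operatorname{osc}U_b+\log\Lambda$. The Bakry--\'Emery criterion and the bounded perturbation lemma \cite{BGL} give $m_*=e^{-\beta\operatorname{osc}U_b}/\Lambda$. Neither $R$ nor $m_*$ depends on $N$, so \eqref{eq:lam} completes the proof.
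\end{proof}

The bounded perturbation argument follows the single-level analysis in \cite{YZ}. What the two-level problem requires in addition is a lower bound on the weight that is uniform in $N$. For \eqref{eq:dyn}, Theorem~\ref{thm:crit} supplies one in the whole range $\beta<\beta_1^*$, and shows that this range cannot be extended past $\beta_1^*$.

\section{Conclusion}

The preconditioned infinite swapping dynamics conserves a winding index, and it loses ergodicity at an explicit temperature determined by the convex hull of the range of $h$. For a linear conical intersection the index classifies the ergodic components completely. The weight $\sqrt{1+w^2}$ removes the obstruction at a bounded cost in the second moment of the reweighting factor.

Several points are not covered. We have not decided ergodicity at $\beta=\beta_1^*$ itself, or whether the sectors are connected for nonlinear $h$. We do not estimate the masses of the sectors, which may be very small near a threshold or at high temperature. All results concern continuous time, and a numerical integrator with a finite step can jump across $\{w=0\}$.

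\appendix
\section{Construction of the dynamics and its invariant measure}\label{app}

We prove Theorem~\ref{thm:erg}(i) and the convergence of the sector masses. For $N=\infty$ the energy is infinite and cannot serve as a Lyapunov function. We bound the total variation of $\log|w|$ along trajectories instead, as is done for Bohmian trajectories in \cite{TT}.

Let $G(q)=\|q\|^2-\log|w(q)|$. By \eqref{eq:duh}, both $\|q\|$ and $1/|w|$ are bounded on each sublevel set of $G$. Choose a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\ell>0$ put $\Phi_\ell=\chi(G-\ell)\Phi$, extended by zero. This function is bounded and has a bounded Lipschitz gradient. So the system with $\Phi_\ell$ in place of $\Phi$ has a unique global solution.

That system preserves the finite measure $\mathfrak m_\ell=e^{-\Phi_\ell}\nu_N\otimes\nu_N$. This is classical for finite $N$. For $N=\infty$, compose $\Phi_\ell$ with the projection onto the first $n$ eigenfunctions of $C_\infty$. The system then splits into a finite dimensional Langevin dynamics and an independent linear one. Gronwall's inequality and dominated convergence allow us to let $n\to\infty$.

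Up to the exit time $t_\ell$ from $\{G<\ell\}$, the truncated system agrees with \eqref{eq:dyn}. On this set $\mathfrak m_\ell$ agrees with $\mathfrak m=e^{-\Phi}\nu_N\otimes\nu_N$. Along the truncated system, $\min(G(q_t),\ell)$ is locally Lipschitz in $t$, and its derivative is bounded by $1_{G<\ell}|\langle\nabla G(q_t),v_t\rangle|$. By invariance of $\mathfrak m_\ell$,
\[
\frac\ell2\int_{G\le\ell/2}\mathbb P_{(q,v)}(t_\ell\le t)\ud\mathfrak m\le t\int|\langle\nabla G(q),v\rangle|\ud\mathfrak m .
\]
The right side does not depend on $\ell$. It is finite by Fernique's theorem, because
\[
\|\nabla G\|e^{-\Phi}\le C\bigl(\|q\||w|+\|\nabla w\|\bigr)\le C'e^{C'\|q\|}.
\]
Hence $t_\ell\to\infty$ almost surely, for $\mathfrak m$-almost every initial state.

For $f\ge0$, invariance of $\mathfrak m_\ell$ also gives
\[
\int_{G<\ell}\mathbb E_{(q,v)}\bigl[f(X_t);\,t_\ell>t\bigr]\ud\mathfrak m\le\int_{G<\ell}f\ud\mathfrak m .
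\]
Letting $\ell\to\infty$ yields $\Pi_N\cP_t\le\Pi_N$. Both are probability measures, so they are equal.

For finite $N$, the energy $\mathcal E=\frac12\|C_N^{-1/2}q\|^2+\frac12\|C_N^{-1/2}v\|^2+\Phi(q)$ has compact sublevel sets in $\{w\ne0\}\times\cH_N$. By It\^o's formula its drift is at most $\gamma Nd$. This gives global existence from every initial state with $w\ne0$.

Finally, the eigenvalues of $C_N$ are $\bigl(\alpha+4(N/\beta)^2\sin^2(\pi j/N)\bigr)^{-1}$, with $-N/2<j\le N/2$. They converge to those of $C_\infty$ and are $O((1+j^2)^{-1})$ uniformly in $N$. The discrete Fourier modes converge in $L^2$. Thus $C_N\to C_\infty$ in trace norm, so $\nu_N\to\nu_\infty$ weakly, and $\sup_N\int e^{C\|q\|}\ud\nu_N<\infty$ for every $C$. The function $1_{\Omega_k}|w|e^{-\int U}$ is continuous, since $w$ vanishes on the boundary of $\Omega_k$, and it is bounded by $Ce^{C\|q\|}$. Its integrals against $\nu_N$ therefore converge. So do those of $|w|e^{-\int U}$, $we^{-\int U}$ and $e^{-\int U}$. In particular, $\mu_N(\Omega_k)\to\mu_\infty(\Omega_k)$. \qed

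\begin{thebibliography}{99}
\bibitem{AM} A. A. Agrachev and M. Motta. Lyapunov exponents of linear switched systems. arXiv:2312.11317.
\bibitem{ALS} A. A. Ardentov, L. V. Lokutsievskiy and Yu. L. Sachkov. Extremals for a series of sub-Finsler problems with 2-dimensional control via convex trigonometry. arXiv:2004.10194.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Bo} V. I. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{BR} U. Boscain and F. Rossi. Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces. arXiv:0709.3997.
\bibitem{BE} N. Bou-Rabee and A. Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 9, 2021.
\bibitem{CLW} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. arXiv:1908.04746.
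\bibitem{GL} I. M. Gel'fand and V. B. Lidskii. On the structure of the regions of stability of linear canonical systems of differential equations with periodic coefficients. \emph{Uspekhi Mat. Nauk} 10, 1955.
\bibitem{HS} N. H\"ornedal and O. S\"onnerborn. Tight lower bounds on the time it takes to generate a geometric phase. \emph{Phys. Scr.} 98, 2023.
\bibitem{IST} M. Iazzi, A. A. Soluyanov and M. Troyer. Topological origin of the fermion sign problem. \emph{Phys. Rev. B} 93, 2016.
\bibitem{LL} X. Liu and J. Liu. Path integral molecular dynamics for exact quantum statistics of multi-electronic-state systems. \emph{J. Chem. Phys.} 148, 102319, 2018.
\bibitem{LLZ} J. Lu, Y. Lu and Z. Zhou. Continuum limit and preconditioned Langevin sampling of the path integral molecular dynamics. arXiv:1811.10995.
\bibitem{LZ1} J. Lu and Z. Zhou. Path integral molecular dynamics with surface hopping for thermal equilibrium sampling of nonadiabatic systems. arXiv:1701.06494.
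\bibitem{LZ2} J. Lu and Z. Zhou. Accelerated sampling by infinite swapping of path integral molecular dynamics with surface hopping. \emph{J. Chem. Phys.} 148, 2018.
\bibitem{Mo} R. Montgomery. Isoholonomic problems and some applications. \emph{Comm. Math. Phys.} 128, 1990.
\bibitem{TT} S. Teufel and R. Tumulka. Simple proof for global existence of Bohmian trajectories. \emph{Comm. Math. Phys.} 258, 2005.
\bibitem{Wy} J.-L. Wynen, E. Berkowitz, C. K\"orber, T. A. L\"ahde and T. Luu. Avoiding ergodicity problems in lattice discretizations of the Hubbard model. \emph{Phys. Rev. B} 100, 2019.
\bibitem{YZ} X. Ye and Z. Zhou. Dimension-free ergodicity of path integral molecular dynamics. arXiv:2307.06510.
\bibitem{ZSL} Y. Zhai, Y. Shang and J. Liu. Geometric phase effect in thermodynamic properties and in the imaginary-time multi-electronic-state path integral formulation. arXiv:2603.26151.
\end{thebibliography}

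\end{document}
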